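# THE PRICE OF ADAPTIVITY: A SHARP POSTERIOR APPROXIMATION GUARANTEE FOR LINEAR HYPERMODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear hypermodel in HyperDQN is known to recover the posterior covariance in expectation, provided the data do not depend on its perturbations. For adaptively collected data, later work shows that an index dimension of order $d\log(T/\delta)$ gives a constant-factor approximation. In this work, we determine the worst-case approximation error, including its leading constant. First, we prove a time-uniform bound on the whole error spectrum, governed by the anisotropy of the design. On well-conditioned designs, it reduces the sufficient index dimension to order $d+\log\log T+\log(1/\delta)$. Second, we construct a data collection rule that attains the worst case of this bound. As $T/d\to\infty$, uniformly in $d\ge2$, relative covariance error $\varepsilon$ requires exactly $(1+o(1))(d-1)\log(T/d)/(\varepsilon-\log(1+\varepsilon))$ index dimensions. KL divergence $\varepsilon$ requires exactly $(1+o(1))\lfloor d^2/4\rfloor\log(T/d)/(2\varepsilon)$.

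## 1 INTRODUCTION

Randomized exploration needs a cheap source of posterior samples. HyperDQN (Li et al., 2022) obtains them from a hypermodel, which maps an $N$-dimensional Gaussian index to a $d$-dimensional parameter. Each observation is stored with a random unit vector that perturbs its label. Theorem 1 of Li et al. (2022) justifies this design for Bayesian linear regression: the trained hypermodel has the correct mean, and its covariance error averages to zero over the perturbations.

An agent, however, draws each perturbation only once, and its later data depend on that draw. To our knowledge, the best covariance guarantee in this situation is due to Li et al. (2025). For an identity prior covariance and features of norm at most one, their covariance tracking lemma gives relative error $1/2$ up to time $T$, with probability $1-\delta$, whenever

$$N\ge 320\Big(d\log\frac{2+96\sqrt{1+T}}{\delta}+\log(1+T)\Big).\tag{1.1}$$

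Three issues remain.

1) **The bound ignores the collected data.** Every design is charged $d\log(T/\delta)$.

2) **The bound controls only the worst direction.** The KL divergence to the posterior depends on all directions together.

3) **There is no matching lower bound.** The factor $\log T$ could be an artifact of the proof.

We resolve these issues without changing the objective or the spherical perturbations.

- First, Theorem 1 bounds the error by eigenvalue ratios of the realized design. It needs neither a horizon nor bounded features (issue 1).
- Second, the theorem bounds the total error of the $r$ worst directions for every $r$. The case $r=d$ is the KL divergence (issue 2).
- Finally, Theorem 2 attains the resulting worst-case bound for every $r$, with the same leading constant (issue 3).

## 2 BACKGROUND

**Bayesian linear regression.** Let $\theta^\star\sim\mathcal N(\bar\theta_p,\sigma_p^2I_d)$ and $y_t=x_t^\top\theta^\star+\omega_t$, with independent noise $\omega_t\sim\mathcal N(0,\sigma_\omega^2)$. Replacing $(\theta,x,y)$ by $(\theta/\sigma_p,\ \sigma_px/\sigma_\omega,\ y/\sigma_\omega)$, we take $\sigma_p=\sigma_\omega=1$ throughout. The posterior after $t$ observations is $P_t=\mathcal N(\mu_t,\Sigma_t)$, where

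$$V_t=I+\sum_{s\le t}x_sx_s^\top,\qquad \Sigma_t=V_t^{-1},\qquad \mu_t=\Sigma_t\Big(\bar\theta_p+\sum_{s\le t}x_sy_s\Big).$$

**Linear hypermodel.** Let $z\sim\mathcal N(0,I_N)$. The prior hypermodel is $\theta_0(z)=\bar\theta_p+S_0z$, where $S_0\in\mathbb R^{d\times N}$ is fixed and $S_0S_0^\top=I$. Write $\theta(z)=\mu+Fz$ for the sum of the prior and trainable hypermodels. Objective (4.1) of Li et al. (2022) is

$$\mathbb E_z\Big[\sum_{s\le t}\big(y_s+z^\top\xi_s-x_s^\top\theta(z)\big)^2+\|\theta(z)-\theta_0(z)\|^2\Big].$$

Integrating out $z$ leaves the ridge objective for $\mu$, plus $\sum_s\|\xi_s-F^\top x_s\|^2+\|F-S_0\|_{\rm F}^2$. Hence the minimizer is $(\mu_t,\Sigma_tS_t)$, and its output distribution is $\widehat P_t=\mathcal N(\mu_t,\widehat\Sigma_t)$, where

$$S_t=S_0+\sum_{s\le t}x_s\xi_s^\top,\qquad \widehat\Sigma_t=\Sigma_tS_tS_t^\top\Sigma_t.$$

In this notation, Li et al. (2022) take $S_0=I$ and prove $\mathbb E_\xi[\widehat\Sigma_t]=\Sigma_t$ for a fixed dataset.

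## 3 RELATED WORK

**Hypermodels.** Dwaracherla et al. (2020) introduce the training objective. Li (2024) proves a sequential Johnson–Lindenstrauss lemma for one direction, which Li et al. (2024) use in tabular reinforcement learning. The closest result to ours is (1.1), which extends that lemma to all directions by covering. It allows general unit-norm sub-Gaussian perturbations, whereas we treat the spherical perturbations of HyperDQN.

**Ensemble sampling.** Janz et al. (2026) match the regret order of Thompson sampling with $O(d\log T)$ models, and show that $d/2$ models can fail. Hwang & Oh (2026) reduce the ensemble size by redrawing the perturbations. In data assimilation, Hoteit et al. (2015) counter sampling error by choosing perturbations as a function of the ensemble. The last two approaches change the algorithm. We study independent perturbations that are never redrawn.

**Self-normalized martingales.** Our upper bound uses the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). For the norm of a vector martingale, Whitehouse et al. (2023) obtain condition-number bounds, and Janz (2026) obtains the quantity $A_1$ defined below. Posterior approximation additionally requires a lower bound on the smallest singular value of a matrix martingale.

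Lattimore (2023) and Chen et al. (2026) prove lower bounds for vector martingales. In particular, Chen et al. sample orthogonally to the current normalized error. Our Algorithm 1 is a matrix version of that idea.

## 4 METHODOLOGY

### 4.1 ERROR MEASURE

Define

$$G_t=\Sigma_t^{-1/2}\widehat\Sigma_t\Sigma_t^{-1/2}=V_t^{-1/2}S_tS_t^\top V_t^{-1/2},\qquad \psi(\lambda)=\lambda-1-\log\lambda .$$

Let $\Psi_r(t)$ be the sum of the $r$ largest values of $\psi$ over the eigenvalues of $G_t$. Since $\psi(1+\varepsilon)\le\psi(1-\varepsilon)$ for $\varepsilon\in(0,1)$,

$$\Psi_1(t)\le\psi(1+\varepsilon)\quad\Longrightarrow\quad(1-\varepsilon)\Sigma_t\preceq\widehat\Sigma_t\preceq(1+\varepsilon)\Sigma_t.\tag{4.1}$$

At the other extreme, $\Psi_d(t)=2\,\mathrm{KL}(\widehat P_t\|P_t)$.

Let $v_1(t)\le\dots\le v_d(t)$ be the eigenvalues of $V_t$. We measure the *anisotropy* of the design by

$$A_r(t)=\sum_{j=1}^r\sum_{i=j+1}^d\log\frac{v_i(t)}{v_j(t)}.$$

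For example, $A_1(t)=\log\det(V_t/v_1(t))$.

### 4.2 DIFFERENCES WITH LI ET AL. (2025): HOW COVERING IS AVOIDED

A net that is fine enough for every possible design has size $T^{\Theta(d)}$, and it examines one direction at a time. We instead compare the posterior covariance $\Sigma_t$ with alternatives $\Sigma_t+\Theta$. For $X,Y\succ0$, let

$$D(X,Y)=\operatorname{tr}(Y^{-1}X)-\log\det(Y^{-1}X)-d.$$

Put $m=N-1$. For a fixed symmetric matrix $\Theta$, define

$$L_t(\Theta)=\exp\Big\{\frac m2\big[D(\widehat\Sigma_t,\Sigma_t)-D(\widehat\Sigma_t,\Sigma_t+\Theta)\big]\Big\}\tag{4.2}$$

if $\Sigma_t+\Theta\succ0$, and $L_t(\Theta)=0$ otherwise. This has the form of a Wishart likelihood ratio. With $N-1$ in place of $N$, it is a supermartingale under spherical perturbations, even when $\Theta$ is indefinite. Mixing over matrices $\Theta$ of rank $r$ then controls $\Psi_r$.

### 4.3 THEORETICAL GUARANTEE

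**Assumption 1.** *We have $N\ge\max\{d,2\}$. Each $x_t$ is a function of $(x_s,y_s,\xi_s)_{s<t}$ and independent external randomness. Each $\xi_t$ is a fresh uniform draw from the unit sphere of $\mathbb R^N$.*

We write $\mathcal F_{t-1}$ for the history up to and including the choice of $x_t$. Thus $\xi_t$ is independent of $\mathcal F_{t-1}$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Under Assumption 1, let $N\ge4d+1$ and $\delta\in(0,1)$, and put $\ell_t=\log(1/\delta)+2\log(3+\log v_1(t))$. With probability at least $1-\delta$, for all $t\ge0$ and all $1\le r\le d$,*

$$(N-2d-1)\,\Psi_r(t)\le A_r(t)+2\ell_t+Cdr\log\Big(e+\frac{A_1(t)+\ell_t}{d}\Big).$$

The proof is given in Appendices A and B.

**Remark 1.** *Suppose $\|x_t\|\le1$. At any time when $v_1(t)\ge c\operatorname{tr}(V_t)/d$, the AM–GM inequality gives $A_1(t)\le d\log(1/c)$. Hence*

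$$N=O\big(\varepsilon^{-2}\,[\,d\log(e/c)+\log\log T+\log(1/\delta)\,]\big)$$

*gives relative error $\varepsilon$ at all such times up to $T$. Compared with (1.1), the dependence on $T$ is exponentially smaller, and neither the $T$ term nor the $\delta$ term is multiplied by $d$.*

### 4.4 THE WORST-CASE ALGORITHM

The following rule protects the $r$ directions in which the hypermodel most overestimates, or most underestimates, the variance. It collects data only in the other directions.

---

**Algorithm 1** Worst-case data collection, with $1\le r\le d/2$ and a sign $\pm$

For $t=1,2,\dots$:

1. Take orthonormal eigenvectors $u_1,\dots,u_d$ of $G_{t-1}$. Order the eigenvalues decreasingly for sign $+$ and increasingly for sign $-$. Call the first $r$ eigenvalues *protected*.
2. Choose $j>r$ minimizing $u_j^\top V_{t-1}u_j$.
3. Output $x_t=\sqrt{\alpha_t}\,V_{t-1}^{1/2}u_j$, where $\alpha_t=(d-r)/(d+t-1)$.

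Ties are broken by a fixed measurable rule.

---

**Theorem 2** (Informal). *Algorithm 1 satisfies $\|x_t\|\le1$ and, with either sign, forces $\Psi_r(T)\ge(1-o(1))\,r(d-r)\log(T/d)/N$ with high probability.*

See Appendix C for the formal statement and proof. Together, the two theorems determine the worst case. Below, $o_P(1)$ denotes a term tending to zero in probability.

**Corollary 1.** *Under Assumption 1, consider rules with $\|x_t\|\le1$. Let $T/d\to\infty$, where $d\ge2$, $r$ and $\varepsilon\in(0,1)$ may vary arbitrarily with $T$.*

*(a) Let $c_r=\max_{k\le r}k(d-k)$, and suppose $N/d\to\infty$. Every sequence of rules satisfies*

$$\max_{t\le T}\Psi_r(t)\le(1+o_P(1))\frac{c_r\log(T/d)}{N},$$

*and some sequence of rules attains equality.*

*(b) Fix $\delta\in(0,1)$. Let $N_{\rm cov}$ be the least $N\ge d$ such that, for every rule, $(1-\varepsilon)\Sigma_t\preceq\widehat\Sigma_t\preceq(1+\varepsilon)\Sigma_t$ holds for all $t\le T$ with probability at least $1-\delta$. Define $N_{\rm KL}$ likewise for the requirement $\mathrm{KL}(\widehat P_t\|P_t)\le\varepsilon$. Then*

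$$N_{\rm cov}=(1+o(1))\frac{(d-1)\log(T/d)}{\varepsilon-\log(1+\varepsilon)},\qquad N_{\rm KL}=(1+o(1))\frac{\lfloor d^2/4\rfloor\log(T/d)}{2\varepsilon}.$$

The proof is in Appendix D. Table 1 summarizes the comparison.

Table 1: Index dimension for relative covariance error $1/2$ with adaptive data and fixed $\delta$. Here $1/\psi(3/2)\approx10.58$.

| | Sufficient, worst case | Necessary, worst case | Sufficient, well-conditioned |
|---|---|---|---|
| Li et al. (2022) | not covered | not covered | not covered |
| Li et al. (2025) | (1.1), which exceeds $160\,d\log T$ | not covered | (1.1) |
| **This work** | $\sim(d-1)\log(T/d)/\psi(3/2)$ | $\sim(d-1)\log(T/d)/\psi(3/2)$ | $O(d+\log\log T)$ |

## 5 CONCLUSION AND FUTURE WORK

We have determined, to leading order, the worst-case posterior approximation error of the optimized linear hypermodel under adaptive data collection. The factor $\log T$ is unavoidable, but it arises only on anisotropic designs.

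Algorithm 1 inspects the weights of the hypermodel. Our lower bound therefore does not say that a greedy agent encounters this worst case, and it is not a regret lower bound. Future directions include the error along the agent's own trajectory and the second-order terms in Corollary 1.

# APPENDIX

## A CONNECTION BETWEEN THE HYPERMODEL AND LIKELIHOOD RATIOS

For matrices, $\|\cdot\|$ denotes the operator norm.

We first check that $\widehat\Sigma_t\succ0$ almost surely. If $S_{t-1}$ has a right inverse $S^+$, then $\det(S_tS^+)=1+\xi_t^\top S^+x_t$. This is almost surely nonzero because $N\ge2$. By induction, every $S_t$ has full row rank.

The next lemma says that the Gaussian area of a sphere is largest at its center and natural scale. It is a special case of a result of Colding & Minicozzi (2012) on self-shrinkers. We give a direct proof through a Bessel-ratio inequality of the type studied by Amos (1974).

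**Lemma 1.** *Let $\xi$ be uniform on the unit sphere of $\mathbb R^{m+1}$, with $m\ge1$. For every $w\in\mathbb R^{m+1}$ and $\rho>0$,*

$$\mathbb E\exp\Big(-\frac{m\|\xi-w\|^2}{2\rho}\Big)\le(\rho/e)^{m/2}.$$

*Proof.* A coordinate $u$ of $\xi$ has density proportional to $(1-u^2)^{m/2-1}$. For $\kappa\ge0$, let $\phi(\kappa)=\log\mathbb Ee^{\kappa u}$, and let $\mathbb E_\kappa$ denote expectation under the law tilted by $e^{\kappa u}$. Then $c=c(\kappa)=\phi'(\kappa)=\mathbb E_\kappa u$ lies in $[0,1)$ and is nondecreasing in $\kappa$.

Integrating the derivative of $(1-u^2)^{m/2}e^{\kappa u}$ over $[-1,1]$ and applying Jensen's inequality gives

$$mc=\kappa\,\mathbb E_\kappa[1-u^2]\le\kappa(1-c^2).$$

The function $\kappa c+\frac m2\log(1-c^2)-\phi(\kappa)$ vanishes at $\kappa=0$. Its derivative is $c'\,[\kappa-mc/(1-c^2)]\ge0$, so it is nonnegative. Taking $\kappa=m\|w\|/\rho$, we obtain

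$$\frac2m\log\mathbb Ee^{-m\|\xi-w\|^2/(2\rho)}\le-\frac{1+\|w\|^2-2c\|w\|}{\rho}+\log(1-c^2)\le-\frac{1-c^2}{\rho}+\log(1-c^2).$$

The last expression is at most $\log\rho-1$, because $\log x\le x-1$. □

**Lemma 2.** *Under Assumption 1, for every symmetric $\Theta$, the process $L_t(\Theta)$ in (4.2) is a nonnegative supermartingale with $L_0(\Theta)\le1$.*

*Proof.* The initial bound follows from $\widehat\Sigma_0=\Sigma_0$ and $D\ge0$.

The event $\{\Sigma_t+\Theta\succ0\}$ belongs to $\mathcal F_{t-1}$ and implies $\Sigma_{t-1}+\Theta\succ0$. Outside this event $L_t=0$, so we work on it. Define the symmetric matrix

$$K_t=\Sigma_t-\Sigma_t(\Sigma_t+\Theta)^{-1}\Sigma_t=(I+\Theta V_t)^{-1}\Theta.$$

Then

$$\frac2m\log L_t=\operatorname{tr}(S_t^\top K_tS_t)-\log\det(I+\Theta V_t).$$

Write $K=K_{t-1}$ and $x=x_t$. We have $I+\Theta V_t=(I+\Theta V_{t-1})(I+Kxx^\top)$. The determinant is therefore multiplied by $\rho=1+x^\top Kx$, which is positive because both determinants are positive. The Sherman–Morrison formula gives

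$$K_t=K-Kxx^\top K/\rho,\qquad K_tx=Kx/\rho.$$

Put $w=S_{t-1}^\top Kx$. Since $\|\xi_t\|=1$,

$$\operatorname{tr}(S_t^\top K_tS_t)-\operatorname{tr}(S_{t-1}^\top KS_{t-1})=\frac{-\|w\|^2+2w^\top\xi_t+\rho-1}{\rho}=1-\frac{\|\xi_t-w\|^2}{\rho}.$$

Consequently,

$$L_t/L_{t-1}=(e/\rho)^{m/2}\exp\big(-m\|\xi_t-w\|^2/(2\rho)\big).$$

Both $w$ and $\rho$ are $\mathcal F_{t-1}$-measurable, so Lemma 1 finishes the proof. □

## B PROOF OF THEOREM 1

We mix $L_t(UJU^\top)$ over $U\in\mathbb R^{d\times r}$ and diagonal sign matrices $J\in\mathbb R^{r\times r}$. Let $\mathbb B$ be the operator-norm unit ball of $\mathbb R^{d\times r}$.

### B.1 THE MIXING DISTRIBUTION

Let $s_1(U)\ge\dots\ge s_r(U)$ be the singular values of $U$. We use the standard integration formula (see Muirhead, 1982, Chapters 2 and 3). There is a constant $c_{d,r}>0$ such that, for measurable $f\ge0$,

$$\int f(s(U))\,\mathrm dU=c_{d,r}\int_{s_1>\dots>s_r>0}f(s)\prod_js_j^{d-r}\prod_{i<j}(s_i^2-s_j^2)\,\mathrm ds.\tag{B.1}$$

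Put $p_j=d+r-2j+1$ for $j\le r$. Then $p_j\ge1$ and $\sum_jp_j=dr$. For $\tau>0$ and an integer $n\ge1$, let $\pi_{r,\tau,n}$ be the probability measure on $\tau e^n\mathbb B$ with density

$$Z^{-1}\prod_{j\le r}\max\{s_j(U),\tau\}^{-p_j},$$

where $Z$ is the normalizing constant.

**Lemma 3.** *Let $V\succ0$ have eigenvalues $v_1\le\dots\le v_d$ and anisotropy $A_r$. Suppose $\tau\le Rv_d^{-1/2}$ and $Rv_1^{-1/2}\le\tau e^n$. For every measurable $\mathcal Y\subseteq R\mathbb B$,*

$$\pi_{r,\tau,n}(V^{-1/2}\mathcal Y)\ge\frac{e^{-A_r/2-4dr}}{(1+n)^r}\cdot\frac{\operatorname{vol}(\mathcal Y)}{\operatorname{vol}(R\mathbb B)}.$$

*Proof.* Bounding $s_i^2-s_j^2$ by $s_i^2$ in (B.1) gives

$$Z\le c_{d,r}\prod_{j\le r}\int_0^{\tau e^n}s^{p_j-1}\max\{s,\tau\}^{-p_j}\,\mathrm ds\le c_{d,r}(1+n)^r.$$

To bound $\operatorname{vol}(\mathbb B)$ from below, restrict (B.1) to the box $s_j\in[1-\frac{2j-1}{4r},\,1-\frac{2j-2}{4r}]$. This box has volume $(4r)^{-r}\ge4^{-r^2}$. On it, $s_j\ge1/2$, and $s_i^2-s_j^2\ge(j-i)/(4r)$ for $i<j$. Moreover,

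$$\prod_{i<j}\frac{j-i}{4r}\ge\Big(\frac{r!}{(4r)^r}\Big)^r\ge(4e)^{-r^2}.$$

Thus $\operatorname{vol}(\mathbb B)\ge c_{d,r}2^{-r(d-r)}(16e)^{-r^2}\ge c_{d,r}e^{-4dr}$, and so

$$Z\le e^{4dr}(1+n)^r\operatorname{vol}(\mathbb B).$$

For $Y\in\mathcal Y$, we have $s_j(V^{-1/2}Y)\le Rv_j^{-1/2}$. By the hypotheses on $\tau$ and $n$, the point $V^{-1/2}Y$ lies in the support, and the density there is at least $Z^{-1}R^{-dr}\prod_{j\le r}v_j^{p_j/2}$. The map $Y\mapsto V^{-1/2}Y$ has Jacobian $\prod_{i\le d}v_i^{-r/2}$. Finally, comparing the coefficients of each $\log v_i$ shows that

$$A_r=r\sum_{i\le d}\log v_i-\sum_{j\le r}p_j\log v_j.$$

Multiplying the density bound by the Jacobian and by $\operatorname{vol}(\mathcal Y)$ proves the lemma. □

### B.2 A LARGE SET OF NEAR-MAXIMIZERS

**Lemma 4.** *Let $G\succ0$ and $m\ge d$, and let $\Psi_r$ be computed from $G$. Put*

$$\epsilon=\max\{\|G-I\|,\sqrt{d/m}\},\qquad\chi=m\epsilon^2/d\ge1,\qquad R=2\sqrt\epsilon.$$

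*There are a diagonal sign matrix $J$ and a compact set $\mathcal Y\subseteq R\mathbb B$ with*

$$\operatorname{vol}(\mathcal Y)/\operatorname{vol}(R\mathbb B)\ge(12\chi)^{-dr}e^{-d(\Psi_r+r)}$$

*such that every $Y\in\mathcal Y$ satisfies $I+YJY^\top\succ0$ and*

$$D(G,I)-D(G,I+YJY^\top)\ge\Psi_r-3dr/m.$$

*Proof.* By orthogonal invariance, take $G=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with the $r$ largest values of $\psi$ first. Let $Y_*\in\mathbb R^{d\times r}$ have diagonal entries $\sqrt{|\lambda_j-1|}$ and zeros elsewhere. Let $J_{jj}$ be the sign of $\lambda_j-1$, with either choice at zero. Then

$$G_*:=I+Y_*JY_*^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_r,1,\dots,1),\qquad D(G,I)-D(G,G_*)=\Psi_r.$$

Set $\Gamma=\operatorname{diag}(\min\{\lambda_j,1\}^{1/2})_{j\le r}$ and $\eta=\sqrt\epsilon/(6\chi)$, and define

$$\mathcal Y=\{Y_*+G_*^{1/2}B\Gamma:\ \|B\|\le\eta\}.$$

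We have $\eta\le\sqrt\epsilon/6$, and also $\eta=d/(6m\epsilon^{3/2})\le1/6$. Hence every $Y\in\mathcal Y$ satisfies $\|Y\|\le\sqrt\epsilon+(1+\sqrt\epsilon)\eta\le R$.

*Volume.* The map $B\mapsto G_*^{1/2}B\Gamma$ has Jacobian

$$(\det G_*)^{r/2}(\det\Gamma)^d\ge\prod_{j\le r}\min\{\lambda_j,1\}^d\ge e^{-d(\Psi_r+r)},$$

where we used $-\log\lambda\le\psi(\lambda)+1$. The volume bound follows because $R/\eta=12\chi$.

*Value.* Put $Q=G_*^{-1/2}Y_*\Gamma$, so that $\|Q\|\le\sqrt\epsilon$. The matrix

$$E:=G_*^{-1/2}(YJY^\top-Y_*JY_*^\top)G_*^{-1/2}=QJB^\top+BJQ^\top+B\Gamma J\Gamma B^\top$$

has rank at most $2r$. Its norm is at most

$$\vartheta:=3\sqrt\epsilon\,\eta=\frac{d}{2m\epsilon}\le\frac12\sqrt{\frac dm}\le\frac12.$$

In particular, $I+YJY^\top=G_*^{1/2}(I+E)G_*^{1/2}\succ0$.

Let $\widetilde G=G_*^{-1/2}GG_*^{-1/2}$, which satisfies $\|\widetilde G-I\|\le\epsilon$. Using $(I+E)^{-1}\preceq I-E+2E^2$ and $\log\det(I+E)\le\operatorname{tr}E$, we obtain

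$$\begin{aligned}D(G,I+YJY^\top)-D(G,G_*)&=\operatorname{tr}\big[((I+E)^{-1}-I)\widetilde G\big]+\log\det(I+E)\\&\le\operatorname{tr}[E(I-\widetilde G)]+2\operatorname{tr}[E^2\widetilde G]\\&\le2r\vartheta\epsilon+4r\vartheta^2+4r\vartheta^2\epsilon.\end{aligned}$$

Each of the last three terms is at most $dr/m$. □

### B.3 COMPLETING THE PROOF

*Proof of Theorem 1.* Let $\tau_{k,n}=2(d/m)^{1/4}e^{k-n}$, and define

$$\mathcal M_t=\sum_{r=1}^d\sum_J\sum_{k\in\mathbb Z}\sum_{n\ge1}\frac{4^{-r}}{(2+|k|)^2(1+n)^2}\int L_t(UJU^\top)\,\pi_{r,\tau_{k,n},n}(\mathrm dU).$$

There are $2^r$ choices of $J$, and the weights sum to less than one. By Lemma 2 and Ville's inequality, with probability at least $1-\delta$ we have $\mathcal M_t\le1/\delta$ for all $t$. Work on this event, fix $t$ and $r$, and drop $t$ from the notation.

Apply Lemma 4 to $G=G_t$, noting that $R=2(d\chi/m)^{1/4}$. The hypotheses of Lemma 3 hold with $\tau=\tau_{k,n}$ for

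$$k=\big\lceil\tfrac14\log\chi-\tfrac12\log v_1\big\rceil,\qquad n=\big\lceil1+\tfrac12\log(v_d/v_1)\big\rceil.$$

Since $v_1\ge1$ and $\chi\ge1$, these integers satisfy

$$2+|k|\le(3+\log v_1)\chi^{1/4},\qquad 1+n\le3+A_1.$$

The divergence $D$ is invariant under a common congruence of its arguments. Hence $2\log L_t(UJU^\top)\ge m\Psi_r-3dr$ for every $U\in V^{-1/2}\mathcal Y$. Keeping only this part of the mixture gives

$$\begin{aligned}2\log\frac1\delta\ge{}&m\Psi_r-3dr-A_r-8dr-2dr\log(12\chi)-2d(\Psi_r+r)\\&-(2r+4)\log(1+n)-4\log(2+|k|)-2r\log4.\end{aligned}$$

Since $\log(3+A_1)\le d\log(3+A_1/d)$, it follows that

$$(m-2d)\Psi_r\le A_r+2\ell+dr\big[3\log\chi+6\log(3+A_1/d)+21\big].\tag{B.2}$$

It remains to bound $\chi$. For $x=|\lambda-1|$,

$$\psi(\lambda)=\int_1^\lambda\frac{s-1}{s}\,\mathrm ds\ge\frac{x^2}{2(1+x)},$$

which implies $x^2\le4\psi(\lambda)+4\psi(\lambda)^2$. With $u=m\Psi_1/d$, this gives $\chi\le(1+2u)^2$.

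Put $y=(A_1+\ell)/d$. Since $m\ge4d$, the case $r=1$ of (B.2) yields

$$u/2\le2y+6\log(1+2u)+6\log(3+y)+21.$$

Therefore $1+2u\le C'(1+y)$ for a universal constant $C'$. Substituting the resulting bound on $\chi$ into (B.2) proves the theorem. □

**Remark 2.** *Theorem 1 also holds for the initialization of Li et al. (2025), in which $S_0$ has independent $\mathcal N(0,1/N)$ entries. The proof needs only that $S_0$ has full row rank and that $\mathbb EL_0(\Theta)\le1$. When $I+\Theta\succ0$, the variable $L_0(\Theta)^{N/m}$ is a Gaussian likelihood ratio with mean one, so Jensen's inequality gives the second property.*

## C PROOF OF THEOREM 2

**Theorem 2** (Formal statement). *Under Assumption 1, consider any sequence of parameters with $N\ge d\ge2$, $1\le r\le d/2$ and $T/d\to\infty$. Run Algorithm 1 with either sign. For sign $-$, assume also that $N/d\to\infty$. Then $\|x_t\|\le1$ for all $t$. The protected eigenvalues $\lambda_1,\dots,\lambda_r$ of $G_T$ are at least one for sign $+$ and at most one for sign $-$, and*

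$$\sum_{i\le r}\psi(\lambda_i)\ge(1-o_P(1))\frac{r(d-r)\log(T/d)}{N}.$$

### C.1 ONE STEP OF THE ALGORITHM

If all earlier features have norm at most one, then $\operatorname{tr}V_{t-1}\le d+t-1$. The choice of $j$ gives

$$\|x_t\|^2\le\alpha_t\operatorname{tr}(V_{t-1})/(d-r)\le1.$$

This proves the norm bound by induction. Define the deterministic quantities

$$h_t=\frac{\alpha_t}{1+\alpha_t}=\frac{d-r}{2d-r+t-1},\qquad H=\sum_{t\le T}h_t\ge(d-r)\log\Big(1+\frac T{2d}\Big).\tag{C.1}$$

Fix a step $t$, condition on $\mathcal F_{t-1}$, and write $h=h_t$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $G_{t-1}$, ordered as in Algorithm 1. In the basis $(u_i)$, the matrix $V_{t-1}^{-1/2}S_{t-1}$ has rows $\sqrt{\lambda_i}f_i^\top$, where $f_1,\dots,f_d\in\mathbb R^N$ are orthonormal.

The eigenvalues of $G_t$ are the generalized eigenvalues of the pair $(S_tS_t^\top,V_t)$. They therefore equal the eigenvalues of $WW^\top$, where

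$$W=(I+\alpha_tu_ju_j^\top)^{-1/2}V_{t-1}^{-1/2}S_t.$$

In the same basis, row $i\ne j$ of $W$ is still $\sqrt{\lambda_i}f_i^\top$, while row $j$ is $(\sqrt{(1-h)\lambda_j}\,f_j+\sqrt h\,\xi_t)^\top$.

Put $\zeta_i=f_i^\top\xi_t$. Outside row and column $j$, the matrix $WW^\top$ is diagonal with entries $\lambda_i$. Its remaining entries are

$$(WW^\top)_{ij}=\sqrt{h\lambda_i}\,\zeta_i\quad(i\ne j),\qquad\beta:=(WW^\top)_{jj}=(1-h)\lambda_j+h+2\sqrt{h(1-h)\lambda_j}\,\zeta_j.\tag{C.2}$$

Let $q_t=\sum_{i\le r}\zeta_i^2$ and $\bar q_t=\sum_{i\le d}\zeta_i^2$. Conditionally on $\mathcal F_{t-1}$,

$$\mathbb E\zeta_j=0,\qquad\mathbb Eq_t=\frac rN,\qquad\mathbb E\bar q_t=\frac dN,\qquad\mathbb Eq_t^2=\frac{r(r+2)}{N(N+2)}\le\frac{3r^2}{N^2}.\tag{C.3}$$

### C.2 SAMPLED DIRECTIONS STAY ACCURATE

Write $\lambda^{(t)}$ for the eigenvalue $\lambda_j$ selected at step $t$.

**Lemma 5.** *We have $\sum_{t\le T}h_t\,\mathbb E(\sqrt{\lambda^{(t)}}-1)^2\le2dH/N$.*

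*Proof.* Consider the potential

$$\Phi_t=\operatorname{tr}G_t-2\operatorname{tr}G_t^{1/2}+d,$$

which is nonnegative and satisfies $\Phi_0=0$. The term $\operatorname{tr}G_t^{1/2}$ is the nuclear norm of $W$.

Let $\xi^\perp=\xi_t-\sum_{i\le d}\zeta_if_i$. Let $O$ have rows $f_i^\top$ for $i\ne j$, and row $j$ equal to $(\sqrt{1-h}\,f_j+\sqrt h\,\xi^\perp)^\top$. These rows are orthogonal and have norm at most one, so $\|O\|\le1$. By duality,

$$\operatorname{tr}G_t^{1/2}\ge\operatorname{tr}(WO^\top)=\sum_{i\ne j}\sqrt{\lambda_i}+(1-h)\sqrt{\lambda_j}+\sqrt{h(1-h)}\,\zeta_j+h(1-\bar q_t).$$

Also, $\operatorname{tr}G_t-\operatorname{tr}G_{t-1}=\beta-\lambda_j$. By (C.2) and (C.3),

$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1}]\le-h(\sqrt{\lambda_j}-1)^2+2hd/N.$$

Taking expectations and summing over $t$ proves the lemma. □

### C.3 PROTECTED DIRECTIONS ACCUMULATE ERROR

By (C.2), $\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ is a principal submatrix of $WW^\top$. Cauchy interlacing shows that each protected eigenvalue is nondecreasing in time for sign $+$ and nonincreasing for sign $-$. Since $G_0=I$, they remain on the side of one claimed in the theorem.

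Fix $a\in(0,1]$. Put $b=1-a$ for sign $+$ and $b=1+a$ for sign $-$. On the relevant side of one, the function

$$g(\lambda):=\lambda-1-b\log\lambda=\psi(\lambda)+a|\log\lambda|$$

increases as $\lambda$ moves away from one. Let $X_t$ be the sum of $g$ over the protected eigenvalues of $G_t$, so that $X_0=0$. For $b>0$, define the event

$$\mathcal E_t=\big\{|\sqrt{\lambda^{(t)}}-1|\le a/10,\ \ \bar q_t\le a^2/25\big\}.$$

For $b=0$, let $\mathcal E_t$ be the whole sample space.

**Lemma 6.** *Almost surely, $X_t-X_{t-1}\ge h_tq_t\mathbf 1_{\mathcal E_t}$.*

*Proof.* The increment is nonnegative by the monotonicity above, so we work on $\mathcal E_t$. Let $M\succ0$ be the principal submatrix of $WW^\top$ on the indices $\{1,\dots,r,j\}$. List its eigenvalues as $\tilde\lambda_1,\dots,\tilde\lambda_r,\tilde\beta$, in decreasing order for sign $+$ and increasing order for sign $-$. By interlacing, $\tilde\lambda_i$ lies between $\lambda_i$ and the $i$-th protected eigenvalue of $G_t$. Hence

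$$X_t-X_{t-1}\ge\Delta-b\gamma,\qquad\text{where }\ \Delta=\sum_{i\le r}(\tilde\lambda_i-\lambda_i),\quad\gamma=\sum_{i\le r}\log\frac{\tilde\lambda_i}{\lambda_i}.$$

The trace of $M$ gives $\Delta=\beta-\tilde\beta$. By (C.2), $\det M=(\beta-hq_t)\prod_{i\le r}\lambda_i$. Therefore

$$\gamma=\log\frac{\beta-hq_t}{\tilde\beta}\le\frac{\Delta-hq_t}{\tilde\beta},$$

which rearranges to

$$\Delta-b\gamma\ge hq_t+(\tilde\beta-b)\gamma.$$

For sign $+$ we have $\gamma\ge0$, so it suffices to show $M\succeq bI$. For sign $-$ we have $\gamma\le0$, so it suffices to show $M\preceq bI$. The case $b=0$ is immediate.

For $b>0$, (C.2) and the definition of $\mathcal E_t$ give

$$|\beta-1|\le|\lambda_j-1|+\sqrt{\lambda_j}\,|\zeta_j|\le0.21a+0.22a<a/2.$$

Thus $\pm(\beta-b)\ge a/2$. For either sign and every $i\le r$, we also have $\pm(\lambda_i-b)>0$ and $\lambda_i/|\lambda_i-b|\le1/a$. The Schur complement of the first $r$ coordinates in $\pm(M-bI)$ is therefore

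$$\pm(\beta-b)-h\sum_{i\le r}\frac{\lambda_i\zeta_i^2}{|\lambda_i-b|}\ge\frac a2-\frac a{25}>0.$$

This proves the required matrix inequality. □

### C.4 COMPLETING THE PROOF

*Proof of Theorem 2.* By (C.1), $H/d\to\infty$. Put $\omega=(H/d)^{1/4}$ for sign $+$ and $\omega=(\min\{H,N\}/d)^{1/4}$ for sign $-$. In both cases $\omega\to\infty$. Choose

$$a=\min\{1,\ \omega\sqrt{d/N}\}.$$

For sign $-$, we have $a=\omega\sqrt{d/N}\le(d/N)^{1/4}\to0$.

If $a=\omega\sqrt{d/N}$, then Markov's inequality, Lemma 5 and (C.3) give

$$\sum_{t\le T}h_t\Pr(\mathcal E_t^c)\le\frac{100}{a^2}\cdot\frac{2dH}{N}+\frac{25dH}{a^2N}=\frac{225H}{\omega^2}.$$

Otherwise the sign is $+$ and $b=0$, so the left side is zero and the final bound still holds.

Let $\bar X=rH/N$. By Lemma 6,

$$\bar X-X_T\le\sum_{t\le T}h_t(r/N-q_t)+\sum_{t\le T}h_tq_t\mathbf 1_{\mathcal E_t^c}.$$

The first sum is a martingale with variance at most $3r^2H/N^2$. By Cauchy–Schwarz, the second sum has expectation at most $(3r^2H/N^2)^{1/2}(225H/\omega^2)^{1/2}$. Thus

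$$\mathbb E(\bar X-X_T)_+\le\sqrt3\,\bar X\big(H^{-1/2}+15/\omega\big)=o(\bar X),$$

and so $X_T\ge(1-o_P(1))\bar X$.

Finally, we pass from $g$ to $\psi$. Let $\Psi$ be the sum of $\psi$ over the protected eigenvalues of $G_T$. For $\lambda\ge1$, we have $\log\lambda\le\sqrt{2\psi(\lambda)}$. For $\lambda\le1$, we have

$$|\log\lambda|=\psi(\lambda)+1-\lambda\le\psi(\lambda)+\sqrt{2\psi(\lambda)}.$$

Since $a\to0$ for sign $-$, both signs give

$$X_T\le(1+o(1))\Psi+a\sqrt{2r\Psi}.$$

Moreover, $a^2r\le\omega^2dr/N\le\sqrt{d/H}\,\bar X$, so the last term is at most $(d/H)^{1/4}(\bar X+\Psi)$. It follows that $\Psi\ge(1-o_P(1))\bar X$, and (C.1) finishes the proof. □

## D PROOF OF COROLLARY 1

Write $\Lambda=\log(T/d)$.

**Part (a).** Fix $t\le T$, and let $k(s)$ count the eigenvalues of $V_t$ that exceed $s$. The number of pairs $(j,i)$ with $j\le r$ and $v_j\le s<v_i$ is $k(s)\min\{r,d-k(s)\}$. Therefore

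$$A_r(t)=\int_1^\infty k(s)\min\{r,d-k(s)\}\,\frac{\mathrm ds}{s}.$$

This number of pairs is at most $c_r$. It is also at most $r(d+T)/s$, because $\operatorname{tr}V_t\le d+T$. Splitting the integral at $s=1+T/d$ gives

$$A_r(t)\le c_r\log(1+T/d)+dr.$$

We also have $v_1(t)\le1+T/d$. Applying Theorem 1 with failure probability $1/\Lambda$ yields

$$(N-2d-1)\max_{t\le T}\Psi_r(t)\le c_r\Lambda+O(dr\log\Lambda),$$

with a universal implied constant.

Put $r'=\min\{r,\lfloor d/2\rfloor\}$. Then $c_r=r'(d-r')\ge dr/6$ for $d\ge2$, so the remainder is $o(c_r\Lambda)$. Since $N/d\to\infty$, the upper bound follows. For the lower bound, apply Theorem 2 with $r'$ and use $\Psi_r\ge\Psi_{r'}$.

**Part (b).** Fix $\eta\in(0,1)$, and let $N_*$ be either of the two claimed leading terms. Since $\varepsilon<1$, we have $N_*/d\to\infty$.

For $N=\lceil(1+\eta)N_*\rceil$, part (a) shows that the requirement holds with probability tending to one, uniformly over rules. For the covariance we use $r=1$, $c_1=d-1$ and (4.1). For the KL divergence we use $r=d$ and $c_d=\lfloor d^2/4\rfloor$.

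Now take any sequence with $d\le N\le(1-\eta)N_*$, and apply Theorem 2 with sign $+$, which does not require $N/d\to\infty$. In the covariance case, $r=1$ gives $\lambda_{\max}(G_T)>1+\varepsilon$ with probability tending to one. In the KL case, $r=\lfloor d/2\rfloor$ gives $\Psi_d(T)>2\varepsilon$ with probability tending to one. Hence, eventually, no such $N$ meets the requirement. Since $\eta$ is arbitrary, both formulas follow. □
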